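# The Cost of Depth in Fixed and Learned Residual Topologies: A Collision Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Shortcuts that span many layers, often with learned coefficients, have become a common tool for scaling depth. Little is known about which layouts stay trainable as depth grows. This paper gives a general law for deep linear networks. Read the shortcut coefficients as a random walk toward the input, and let $\chi$ be the expected number of meetings of two independent walks.

If $\chi$ is small, gradient flow on whitened data fits every target at a linear rate independent of depth. If $\chi$ is large and the walk mixes, every target with negative determinant requires time $e^{\Omega(\sqrt\chi)}$, and every singular target is fitted only polynomially fast for that long. Both statements hold from every small initialization, with fixed coefficients or with ANCRe learning them at any temperature. For symmetric targets the worst-case time is $e^{\Omega(\chi)}$, and long-range topologies attain this exponent.

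We obtain convergence guarantees and failure cases for ANCRe, a threshold of $\sqrt K$ on the range of a shortcut window at depth $K$, and a classification of all translation-invariant topologies of finite range.

## 1 Introduction

Foundation models owe much of their capacity to depth, and residual connections [2] are what makes this depth trainable. Recent architectures replace the usual cascade of one-layer shortcuts with richer patterns, in which a layer reads a learned mixture of earlier states [1, 3, 4].

Zhang, Li, He and Giannakis [1] showed that the choice of pattern matters even for linear neural networks (LNNs). With a single shortcut around the first layer, some diagonal instance converges sublinearly. With a single shortcut around all layers but the last, every sufficiently small initialization converges linearly. They then proposed ANCRe, which learns softmax coefficients on all shortcuts, and observed linear convergence numerically.

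Two questions remain. What property of a topology makes it fast or slow? And does learning the coefficients repair a slow one? The balancedness identities behind most analyses of LNNs have no evident counterpart once shortcuts overlap or are trained.

We address both questions through one statistic of the topology, its *collision number* $\chi$. It equals $K-1$ for the cascade, is of order $K/R^2$ for a window of $R$ layers, and stays below $\pi^2/6-1$ for uniform dense connectivity. Our contributions are the following.

- **A collision law.** Small $\chi$ gives depth-independent linear convergence. Large $\chi$ stalls every mixing topology on every target with negative determinant. On symmetric targets, the worst-case time is $e^{\Theta(\chi)}$ for deep topologies that are mixing and diffuse.
- **Guarantees and limits for learned topologies.** With all shortcuts present, ANCRe converges linearly at every depth if its initial coefficients favor the input strongly enough. It needs superpolynomial time on such negative-determinant targets if they favor recent layers geometrically.
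- **Two classifications.** A window trains at a depth-independent rate on symmetric targets exactly when its range is $\Omega(\sqrt K)$. A translation-invariant pattern is fast on all targets exactly when the greatest common divisor $q$ of its shortcut lengths satisfies $q\ge2$ and $K\equiv1\pmod q$.

## 2 Related work

**Residual topologies.** Learned cross-layer mixtures appear in DenseFormer [3], hyper-connections [4] and ANCRe [1]. Our random walk is a weighted version of the path-ensemble view of [5]. For wide networks, [6] relates connectivity to the tangent kernel at initialization. Here the width is fixed, and the kernel can degenerate during training. Our split topologies include the alternating layout of reversible networks [7].

**Convergence of LNNs.** Decoupling along singular vectors goes back to [8], and the role of the determinant appears in [9]. For the cascade, exact identity initialization fails on symmetric targets with a negative eigenvalue [10]. The closest lower bound is Shamir's [11], which is exponential in depth for scalar chains. A matrix version for Gaussian initialization is given in [12]. Upper bounds for chains assume a small initial loss [13, 15], a zero output layer [14], or an a priori bound along the trajectory [16]. These results do not cover overlapping or learned shortcuts.

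**Tools.** We bound trajectory lengths in the manner of Łojasiewicz and Kurdyka [17], and use exponential weights in the manner of Combes and Thomas [18]. Counting the meetings of two walks is a standard device for random polymers [19].

**Notation.** For matrices, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ are the spectral and Frobenius norms, and $\sigma_d$ is the least singular value. For a collection of parameters, $\|\cdot\|$ is the Euclidean norm of all entries. The constants $c,C>0$ may change between occurrences and never depend on $K$.

## 3 Which residual topologies scale with depth?

### 3.1 Linear neural networks with arbitrary shortcuts

A *topology* is an array $P=(p_{ij})_{0\le i<j\le K}$ with $p_{ij}\ge0$ and $\sum_i p_{ij}\le1$ for each $j\ge1$. It is *normalized* if all these sums equal one. With weights $W_j\in\mathbb R^{d\times d}$, the network computes $F:=F_K$, where
$$F_0=I,\qquad F_j=W_jF_{j-1}+\sum_{i<j}p_{ij}F_i. \tag{1}$$

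To learn the topology, replace $p_{ij}$ in (1) by
$$p_{ij}(\alpha)=\Big(\sum_l p_{lj}\Big)\frac{p_{ij}e^{\alpha_{ij}/\tau}}{\sum_l p_{lj}e^{\alpha_{lj}/\tau}},\qquad \alpha(0)=0, \tag{2}$$
with $0/0:=0$. For normalized $P$, this is ANCRe with ingoing normalization, with logits measured from their initial values. The temperature $\tau=\infty$ gives a fixed topology.

Let the data matrix $X$ have full row rank, and let $A$ be the least-squares solution, called the *target*. The parameters $\theta=(W,\alpha)$ follow gradient flow (GF) on the excess loss:
$$\dot\theta=-\nabla\mathcal L,\qquad \mathcal L=\ell(F):=\tfrac12\|(F-A)X\|_{\rm F}^2 .$$
Solutions are global, since $\|\theta(t)-\theta(0)\|^2\le t\mathcal L(0)$. The data are *whitened* if $XX^\top=I$, as assumed in [1].

Consider the walk that jumps from node $j$ to node $i$ with probability $p_{ij}$, and is killed with the remaining probability. Let $g_{kj}$ be the probability that the walk from $j$ visits $k$. Thus $g_{jj}=1$, and $g_{kj}=0$ for $k>j$. Unrolling the shortcuts in (1) gives
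$$F_j=g_{0j}I+\sum_{k=1}^j g_{kj}W_kF_{k-1}. \tag{3}$$

Define the *collision number*
$$\chi:=\max_j\sum_{0<k<j}g_{kj}^2 .$$
The sum is the expected number of intermediate nodes visited by both of two independent walks from $j$. We also write
$$b_k:=g_{kK},\qquad \gamma:=g_{0K},\qquad s_k:=\sum_{l=1}^k b_l^2,\qquad D_{kj}:=g_{kj}-g_{0j}b_k/\gamma .$$
All these quantities refer to the *initial* topology.

For an integer $M\ge2$, call $P$ **$M$-mixing** if the following hold.

- **(M1)** $\gamma\ge1/M$, and $g_{0j}\ge1/M$ for all $j\ge M$.
- **(M2)** $\sum_{k=1}^jD_{kj}^2\,e^{(s_j-s_k)/M}\le M$ for all $j$.
- **(M3)** $\sum_{i<j}p_{ij}\,e^{(s_j-s_i)/M}\le M$ for all $j$.

For normalized $P$, (M1) is automatic and $D_{kj}=g_{kj}-b_k$. With distance measured by $s$, (M2) says that the walk forgets its starting point, and (M3) says that its jumps have exponential tails.

**Case Study 3.1.** The following normalized families are mixing with an absolute constant $M$ (Lemma A.8).

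- *Dense.* Given $\nu_i>0$, let $p_{ij}=\nu_i/\sum_{l<j}\nu_l$. Then $\chi=\sum_{0<k<K}(\nu_k/\sum_{l\le k}\nu_l)^2$. Uniform logits correspond to $\nu\equiv1$.
- *Window of range $R$.* Node $j$ averages nodes $j-1,\dots,j-R$, with negative indices replaced by $0$. Then $(K-1)/R^2\le\chi\le e^2K/R^2$. The cascade is the case $R=1$.

### 3.2 Convergence analysis through collisions

**Theorem 3.2 (Universal lower bound).** Fix $A,X,M$, a bound $L_0$, and $\tau\in(0,\infty]$. There are $c,C,\delta_0,\chi_0>0$ such that the following hold for every depth, every $M$-mixing topology with $\chi\ge\chi_0$, and every initialization with $\|W(0)\|\le\delta_0$ and $\mathcal L(0)\le L_0$.

**(a)** If $\det A<0$, then $\mathcal L(t)\ge\frac12\sigma_d^2(A)\sigma_d^2(X)$ for all $t\le e^{c\sqrt\chi}$.

**(b)** If $\det A=0$ and $\|W(0)\|\le1/\chi$, then $\mathcal L(t)\ge(2+\chi t)^{-C}$ for all $t\le e^{c\sqrt\chi}$.

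**(c)** Suppose the data are whitened, and $A$ and all $W_k(0)$ are diagonal in one orthonormal basis. If $A$ has an eigenvalue $a<0$, then $\mathcal L(t)\ge a^2/2$ for all $t\le e^{c\chi}$.

Part (a) covers a centered Gaussian target with probability $1/2$. Part (b) covers rank-deficient targets, such as those in the case study of [1].

The mechanism is as follows. The layers jointly reduce the loss about $\chi$ times faster than a single layer would. They use up most of the loss available in $\{\det F>0\}$ after moving a distance of order $\chi^{-1/2}$. Changing the sign of $\det F$ requires a displacement of constant size, while the distance travelled grows only like $\chi^{-1/2}\log t$.

For the converse, call a normalized topology **$\varepsilon$-diffuse** if the following hold.

- **(D1)** $\sum_{0<k<j}(g_{kj}-b_k)^2\le\varepsilon^2$ for all $j$.
- **(D2)** $K>1/\varepsilon$, and $b_k\le\varepsilon$ for $K-1/\varepsilon\le k<K$.
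- **(D3)** $0<b_k\le\frac12$ for $0<k<K$, and $b_k\ge\frac32b_{k+1}^2$ for $0<k<K-1$.

Uniform dense connectivity is $\varepsilon$-diffuse for large $K$. So are windows with large $R$ and $K$.

**Theorem 3.3 (Depth-independent upper bound).** Let the data be whitened, and fix $A$ and $\lambda\in(0,1)$.

**(a)** For every $\tau\in(0,\infty]$ there is $\varepsilon>0$ such that, for every normalized topology with $\chi\le\varepsilon$ and every $\|W(0)\|\le\varepsilon$,
$$\mathcal L(t)\le\mathcal L(0)e^{-2(1-\lambda)^2t}.$$

**(b)** Let $A$ be symmetric. For every $\bar\chi$ there is $\varepsilon>0$ such that, for every $\varepsilon$-diffuse topology with $\chi\le\bar\chi$, every $\tau\in[1/\varepsilon,\infty]$ and every $\|W(0)\|\le\varepsilon$,
$$\mathcal L(t)\le\mathcal L(0)\exp\big(-2(1-\lambda)^2e^{-2\chi}\,t\big).$$

In both parts, $\varepsilon$ is independent of the depth.

Theorems 3.2(c) and 3.3(b) match. Take fixed windows with $K\to\infty$ and $\chi$ large but bounded, and a symmetric target with a negative eigenvalue. Starting from $W=0$, the time to reach a fixed small loss lies between $e^{c\chi}$ and $Ce^{2\chi}$.

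Mixing cannot be dropped from Theorem 3.2. Call $P$ **split** if its nodes can be given two colors so that $0$ and $K$ differ, and every shortcut other than $0{:}K$ joins nodes of equal color. Put $\kappa:=\sum_{k=1}^Kg_{0,k-1}^2b_k^2$.

**Theorem 3.4 (Exact rate of split topologies).** Let the data be whitened, and fix $A$, $\lambda\in(0,1)$ and $\Gamma>0$. There is $\varepsilon>0$ such that, for every fixed split topology with $1+\chi\le\Gamma\kappa$ and every $\|W(0)\|\le\varepsilon/\sqrt\kappa$,
$$\mathcal L(t)\le\mathcal L(0)e^{-2(1-\lambda)^2\kappa t}.$$

The constant $\kappa$ is optimal, because (3) gives $\dot{\mathcal L}=-2\kappa\mathcal L$ at $W=0$. The single shortcut $0{:}K{-}1$ of [1] is split with $\kappa=1$. All proofs are in Appendix A.

## 4 Consequences for learning and designing shortcuts

In this section the data are whitened. The initialization is any point with $\|W_k(0)\|_{\rm F}\le\delta/K$ for all $k$, where $\delta>0$ is small enough and independent of $K$.

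### 4.1 ANCRe with all shortcuts

**Corollary 4.1.** Start ANCRe from the dense topology with weights $\nu$.

**(a)** *Input favored.* Let $\nu_i=1$ for $i\ge1$. For every $A$ and $\tau$, a sufficiently large constant $\nu_0$ gives $\mathcal L(t)\le\mathcal L(0)e^{-t}$ at every depth.

**(b)** *Uniform.* Let $\nu\equiv1$. For every symmetric $A$, all sufficiently large $K$ and $\tau$ give $\mathcal L(t)\le\mathcal L(0)e^{-t/2}$.

**(c)** *Recent layers favored.* Let $\nu_i=e^{\beta i}$ with fixed $\beta>0$. For every $\tau$, every $A$ with $\det A<0$, and all large $K$, we have $\mathcal L(t)\ge\frac12\sigma_d^2(A)$ until time $e^{c\sqrt K}$.

Parts (a) and (c) concern the same architecture and the same algorithm. Only the initial logits differ.

### 4.2 How far shortcuts must reach

Long shortcuts are costly under checkpointing and pipeline parallelism [1], so it is useful to know how short they can be.

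**Corollary 4.2.** Consider windows of range $R=R_K$.

**(a)** With fixed coefficients, the following are equivalent:

- $\liminf_K R_K/\sqrt K>0$.
- There is $c>0$ such that, for each symmetric $A$, all large $K$ give $\mathcal L(t)\le\mathcal L(0)e^{-ct}$.

**(b)** Fix any $A$ and $\tau$. If $R\ge C\sqrt K$, then $\mathcal L(t)\le\mathcal L(0)e^{-t}$. If $R\le c\sqrt K$ and $\det A<0$, then $\mathcal L(t)\ge\frac12\sigma_d^2(A)$ until time $e^{c\sqrt K/R}$.

Irregular local weights do not help. Consider any normalized topology of bounded range whose coefficients $p_{j-1,j}$ are bounded below. By Lemma A.8 it is mixing with $\chi=\Theta(K)$, so Theorem 3.2 applies.

### 4.3 Translation-invariant topologies

**Corollary 4.3.** Let $p_{ij}=\pi_{j-i}$, where $\pi$ is a probability distribution on finitely many positive integers. Let $q$ be the greatest common divisor of its support. For large $K$, exactly one of the following cases applies.

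**(a)** If $q=1$, every target with $\det A<0$ has $\mathcal L(t)\ge\frac12\sigma_d^2(A)$ until time $e^{c\sqrt K}$, with fixed or learned coefficients.

**(b)** If $q\ge2$ and $K\equiv1\pmod q$, fixed coefficients give $\mathcal L(t)\le\mathcal L(0)e^{-cKt}$ for every target.

**(c)** If $q\ge2$ and $K\not\equiv1\pmod q$, then $W=0$ is stationary for every target. No rate then holds uniformly over small initializations.

For odd $K$, the pattern with lengths $\{2,3\}$ contains the fast pattern $\{2\}$. Started with positive weight on both lengths, ANCRe nevertheless stalls.

## 5 Conclusion and outlook

For mixing residual topologies, the cost of depth is governed by the collision number rather than the number of layers. Learning the coefficients does not remove this cost. It can be avoided by shortcuts that reach far enough back, or by placing the input and the output in separate streams.

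The analysis has several limits. It concerns linear networks of fixed width, and its constants are not explicit. The upper bounds need whitened data. For general targets we prove the exponent $\sqrt\chi$, and do not know whether $\chi$ holds for all mixing topologies. Uniformly initialized ANCRe is covered only for symmetric targets at high temperature. Outside the translation-invariant class, we do not classify topologies that are neither mixing nor split.

## A Missing proofs

**Additional notation.** Let $E:=\nabla\ell(F)$. Let $B_k$ be the matrix that carries an additive change of $F_k$ to the output. Then
$$(\nabla_{W_k}\mathcal L)^\top=F_{k-1}E^\top B_k,\qquad \partial\mathcal L/\partial p_{ik}=\operatorname{Tr}(F_iE^\top B_k). \tag{4}$$
Let $\varrho$ be the spectral radius of $E^\top F$, and let $N:=\|E^\top F\|+\|FE^\top\|$. Both depend only on $F$.

### A.1 Proof of Theorem 3.2

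Put $S:=s_K$ and $n_0:=3M$. By (M1) and (M2),
$$\sum_{k=1}^jg_{kj}^2\le2M+2M^2s_j. \tag{5}$$
Also $1\le S\le1+\chi$. Hence $S$ and $\chi$ are comparable once $\chi_0$ is large.

Group the parameters by layer, $\theta_k=(W_k,\alpha_{\cdot k})$. For $n\ge1$ define the local norm
$$|\theta|_n^2:=\sup_{x\in\mathbb R}\sum_k\|\theta_k\|^2e^{-|s_k-x|/n}.$$
Splitting the $s$-axis into unit intervals gives
$$\max_k\|\theta_k\|\le|\theta|_1\le|\theta|_n\le\min\{\|\theta\|,\ C\sqrt n\,|\theta|_1\},\qquad \|\theta\|\le C\sqrt S\,|\theta|_1. \tag{6}$$
We only need the initialization to be small in the weakest of these local norms.

**Theorem A.1 (Formal restatement of Theorem 3.2).** There are constants depending only on $A,X,M,L_0,\tau$ with the following property. Let $P$ be $M$-mixing with $\chi\ge\chi_0$. Let $\mathcal L(0)\le L_0$ and $\delta:=|\theta(0)|_1\le\delta_0$.

**(a)** $\det F(t)>0$ for $t\le e^{c\sqrt\chi}$.

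**(b)** If $\delta\le1/\chi$, then $\det F(t)\ge(2+\chi t)^{-C}$ on the same interval.

**(c)** In the diagonal setting of Theorem 3.2(c), $F(t)\succ0$ for $t\le e^{c\chi}$.

This implies Theorem 3.2, since $\mathcal L\ge\frac12\sigma_d^2(X)\|F-A\|^2$. If $\det A<0<\det F$, the segment from $A$ to $F$ contains a singular matrix, so $\|F-A\|\ge\sigma_d(A)$. If $A$ is singular, then $\|F-A\|\ge\det F/\|F\|^{d-1}$, and $F$ stays in the compact set $\{\ell\le L_0\}$.

*Proof.* Take $\mathcal C$ and $\mu<1$ from Lemma A.3, and put $\Delta:=\operatorname{dist}(\mathcal L,\mathcal C)$. Take $\varepsilon_0$ from Lemma A.2.

**(a)** Define
$$r(t):=\sqrt\delta+S^{-1/2}+\int_0^t\|\dot\theta\|.$$
Set $n=\eta/r^2$ for a small constant $\eta$. By (6),
$$\sqrt n\,|\theta|_n\le Cn\delta+\sqrt n\,r\le C\eta+\sqrt\eta\le\varepsilon_0 .$$
Moreover $n\le\eta S\le S/2$, and $n\ge10n_0$ as long as $r\le r_0$, a small constant. Under this last condition, Lemma A.2 gives $\det F>0$ and
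$$\|\nabla\mathcal L\|\ge c\max\{\sqrt S\varrho,\ N/r\}\ge c\min\{\sqrt S\Delta,\ \Delta^\mu/r\}. \tag{7}$$
The second inequality is Lemma A.3.

Suppose $r\le r_0$ on $[0,T]$. Put $h=1/(2+ST)$ and $\mathcal I=\{t\le T:\Delta\le h\}$. Since $\mathcal L$ is monotone,
$$\int_{\mathcal I}\|\dot\theta\|^2=\int_{\mathcal I}(-\dot{\mathcal L})\le2|\mathcal C|h .$$
Cauchy–Schwarz therefore gives
$$\int_{\mathcal I}\|\dot\theta\|\le C/\sqrt S. \tag{8}$$
Outside $\mathcal I$, (7) gives
$$\dot r=\frac{-\dot{\mathcal L}}{\|\nabla\mathcal L\|}\le C(-\dot{\mathcal L})\Big(\frac1{\sqrt S\,\Delta}+\frac r{\Delta^\mu}\Big).$$

Use $\mathcal L\in[0,L_0]$ as the variable of integration. Outside $\mathcal I$, the integral of $-\dot{\mathcal L}/\Delta$ is at most $C\log(1/h)$. The integral of $-\dot{\mathcal L}/\Delta^\mu$ is at most $C$, because $\mu<1$. Grönwall's inequality yields
$$r(T)\le C\Big(\sqrt\delta+\frac{\log(2+ST)}{\sqrt S}\Big). \tag{9}$$
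Choose $\delta_0$ and $c$ small and $\chi_0$ large. Then the right side is at most $r_0/2$ for all $T\le e^{c\sqrt\chi}$. By continuity, $r$ stays below $r_0$ on that whole interval.

**(b)** Lemma A.2(iv) and (6) give $\|\nabla\log\det F\|\le C\sqrt S$. Integrate from $\theta=0$, where $F=\gamma I$, along the segment to $\theta(0)$ and then along the trajectory. By (6) and (9),
$$|\log\det F(t)-d\log\gamma|\le CS\delta+C\sqrt S\,r(t)\le C\log(2+St).$$

**(c)** By (4), all matrices remain diagonal. Hence $N=2\varrho$. Since $\Delta$ is bounded, Lemma A.3 gives $\varrho\ge c\Delta$.

While $|\theta|_1\le\varepsilon_0$, Lemma A.2 gives $|\dot\theta|_1\le C\varrho$ and $\|\dot\theta\|^2=-\dot{\mathcal L}\ge cS\varrho^2$. By (8), $\int_{\mathcal I}\varrho\le C/S$. Outside $\mathcal I$ we have $\varrho\le C(-\dot{\mathcal L})/(S\Delta)$. Thus
$$|\theta(T)|_1\le\delta+C\log(2+ST)/S .$$
This stays below $\varepsilon_0$ for $T\le e^{c\chi}$. So $F$ is diagonal and invertible along a path that starts at $\gamma I$, and its diagonal entries remain positive. ∎

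**Lemma A.2.** There is $\varepsilon_0>0$, depending only on $M,d,\tau$, such that the following hold when $P$ is $M$-mixing, $S\ge20n_0$ and $|\theta|_1\le\varepsilon_0$.

(i) $\det F>0$.

(ii) $\|\nabla\mathcal L\|\ge c\sqrt S\,\varrho$.

(iii) If $10n_0\le n\le S/2$ and $\sqrt n\,|\theta|_n\le\varepsilon_0$, then $\|\nabla\mathcal L\|\ge c\sqrt n\,N$.

(iv) $|\nabla\log\det F|_1\le C$. If $E$ and all $W_k$ are diagonal, then $|\nabla\mathcal L|_1\le C\varrho$.

*Proof.* The constants $C$ below do not grow when $\varepsilon_0$ is decreased.

*Step 1: a boundary value problem.* Put
$$V_{il}:=(p_{il}(\alpha)-p_{il})I+\mathbf 1_{i=l-1}W_l,\qquad (V\Phi)_l:=\sum_{i<l}V_{il}\Phi_i .$$
Take $\varepsilon_0\le\tau/2$. Then $p_{il}(\alpha)\le e\,p_{il}$ and $|p_{il}(\alpha)-p_{il}|\le4p_{il}\|\theta_l\|/\tau$. By (M3),
$$\sum_i\|V_{il}\|e^{(s_l-s_i)/M}\le C\|\theta_l\|. \tag{10}$$

Suppose $\Phi_j=\sum_ip_{ij}\Phi_i+(V\Phi)_j+U_j$ for $j\ge1$, with a source term $U$. Unrolling gives $\Phi_j=g_{0j}\Phi_0+\sum_{l\ge1}g_{lj}((V\Phi)_l+U_l)$. Use the case $j=K$ to eliminate $\Phi_0$:
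$$\Phi_j=\frac{g_{0j}}\gamma\Phi_K+\sum_{l=1}^KD_{lj}U_l+(\mathcal T\Phi)_j,\qquad (\mathcal T\Phi)_j:=\sum_{l=1}^KD_{lj}(V\Phi)_l. \tag{11}$$

Let $\psi(y):=2y+|y|$ and $n\ge n_0$. Use (M2) for $l\le j$, and $|D_{lj}|\le Mb_l$ for $l>j$. This gives
$$\sum_lD_{lj}^2e^{\psi(s_j-s_l)/n}\le M+M^2\sum_{l>j}b_l^2e^{-(s_l-s_j)/n}\le M+M^2n. \tag{12}$$

Define $\|\Phi\|_{(n)}:=\max_je^{s_j/n}\|\Phi_j\|_{\rm F}$. By (10),
$$\|(V\Phi)_l\|_{\rm F}\le C\|\theta_l\|e^{-s_l/n}\|\Phi\|_{(n)} .$$
Cauchy–Schwarz and (12) now give
$$\|\mathcal T\Phi\|_{(n)}\le C\sqrt n\,|\theta|_n\,\|\Phi\|_{(n)}. \tag{13}$$
This holds for matrices $\Phi_j$ with any number of columns. For $n=n_0$, the factor is at most $C\varepsilon_0\le1/2$.

If $Fv=0$, then $\Phi_j=F_jv$ satisfies $\Phi=\mathcal T\Phi$, so $v=\Phi_0=0$. Thus $F$ is invertible on the convex set $\{|\theta|_1\le\varepsilon_0\}$. As $F=\gamma I$ at $\theta=0$, this proves (i).

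*Step 2: sensitivities on a block of layers.* A *block* is a set $J=\{k\ge1:x<s_k\le x+n_0\}$. For $k\in J$, let $\Phi^k$ solve the recursion of Step 1 with $\Phi^k_0=F^{-1}B_k$ and $U_l=-\mathbf 1_{l=k}I$. Then $\Phi^k_K=0$, and $\Phi_i^k=F_iF^{-1}B_k$ for $i<k$. By (11),
$$\Phi_j^k=-D_{kj}I+(\mathcal T\Phi^k)_j .$$

Place the matrices $\Phi_j^k$, $k\in J$, side by side. By (12) and $\psi(y)\ge2y$, the joint inhomogeneous term has $\|\cdot\|_{(n_0)}$-norm at most $Ce^{x/n_0}$. By (13), so does the joint solution. Therefore
$$\sum_{k\in J}\|(V\Phi^k)_l\|_{\rm F}^2\le C\|\theta_l\|^2e^{2(x-s_l)/n_0}.$$
Setting $\zeta_k^2:=\sum_le^{-\psi(x-s_l)/n_0}\|(V\Phi^k)_l\|_{\rm F}^2$, we get
$$\sum_{k\in J}\zeta_k^2\le C|\theta|_{n_0}^2\le C\varepsilon_0^2. \tag{14}$$

For $i<k$, bound $(\mathcal T\Phi^k)_i$ by Cauchy–Schwarz and (12). The function $\psi$ is 3-Lipschitz and $|x-s_i|\le s_k-s_i+n_0$, so
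$$\Big\|F_iF^{-1}B_k-\frac{g_{0i}b_k}\gamma I\Big\|_{\rm F}\le Ce^{(s_k-s_i)/M}\zeta_k. \tag{15}$$

*Step 3: proof of (iv).* The derivatives of $\log\det F$ are given by (4) with $E^\top$ replaced by $F^{-1}$. For any function $\varphi$, differentiating (2) gives
$$\|\nabla_{\alpha_{\cdot k}}\varphi\|\le\frac2\tau\sum_ip_{ik}(\alpha)\,|\partial\varphi/\partial p_{ik}|.$$
So (15) and (M3) give $\|\nabla_{\theta_k}\log\det F\|\le C(b_k+\zeta_k)$. The squares of these bounds sum to at most $C$ on every block, which bounds the norm $|\cdot|_1$.

In the diagonal case, $F_iE^\top B_k=(E^\top F)F_iF^{-1}B_k$. The same estimate then holds for $\mathcal L$, with an extra factor $\varrho$.

*Step 4: proof of (ii).* Let $Q_k:=F_{k-1}F^{-1}B_k$, and consider a block with $n_0\le x\le S-n_0$. Then $\sum_Jb_k^2\ge n_0-1$. Every $k\in J$ exceeds $n_0$, so $g_{0,k-1}\ge1/M$. For small $\varepsilon_0$, (14) and (15) give
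$$\sum_{k\in J}\sigma_d^2(Q_k)\ge c. \tag{16}$$

If $Q_k$ is invertible, so is $F_{k-1}$. With $\Psi_j:=F_jF^{-1}$, we then have
$$(\nabla_{W_k}\mathcal L)^\top=F_{k-1}(E^\top F)F_{k-1}^{-1}\,Q_k=\Psi_{k-1}(FE^\top)\Psi_{k-1}^{-1}\,Q_k. \tag{17}$$
Similarity preserves eigenvalues, so $\|\nabla_{W_k}\mathcal L\|\ge\varrho\,\sigma_d(Q_k)$. This is trivial for singular $Q_k$. Summing (16) over $cS$ disjoint blocks proves (ii).

*Step 5: proof of (iii).* Near the input, use $F_j=g_{0j}I+\sum_{l=1}^jg_{lj}(VF)_l$. If $s_j\le n$, then (5) gives
$$\sum_{l=1}^jg_{lj}\|\theta_l\|\le C\sqrt n\,|\theta|_n\le C\varepsilon_0 .$$
By (10) and induction on $j$, we obtain $\|F_j\|\le2$ and $\|F_j-g_{0j}I\|\le C\varepsilon_0$ in this range.

Near the output, (11) gives $\Psi_j=\gamma^{-1}g_{0j}I+(\mathcal T\Psi)_j$. By (13), $\|\mathcal T\Psi\|_{(n)}\le C\varepsilon_0e^{S/n}$. Hence $\|\Psi_j-\gamma^{-1}g_{0j}I\|\le C\varepsilon_0$ when $s_j\ge S-n-1$.

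For $j\ge M$ and small $\varepsilon_0$, these $F_j$ and $\Psi_j$ have condition number at most 3. By (17), each block inside $[n_0,n]$ contributes at least $c\|E^\top F\|^2$ to $\|\nabla\mathcal L\|^2$. Each block inside $[S-n,S]$ contributes at least $c\|FE^\top\|^2$. Both intervals contain $cn$ disjoint blocks. ∎

The next lemma uses two published facts.

- *Curve selection* [20]. If a point lies in the closure of a semialgebraic set, some real-analytic curve starts at that point and lies in the set for all small positive parameters.
- *Analytic SVD* [21]. A real-analytic square matrix function of one variable factors as $U\Sigma V^\top$ with analytic factors. Here $U,V$ are orthogonal and $\Sigma$ is diagonal, with entries of either sign.

**Lemma A.3.** There are a finite set $\mathcal C\subset\mathbb R$ and constants $\mu\in(0,1)$, $c>0$ such that every $F$ with $\ell(F)\le L_0$ satisfies
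$$\varrho\ge\frac\Delta{2d}\quad\text{or}\quad N\ge c\Delta^\mu,\qquad\text{where }\Delta=\operatorname{dist}(\ell(F),\mathcal C).$$

*Proof.* Fix $v\in[0,L_0]$. It suffices to prove the alternative with $|\ell(F)-v|$ in place of $\Delta$, for $\ell(F)$ in a neighborhood of $v$. Finitely many such neighborhoods cover $[0,L_0]$, and we take $\mathcal C$ to be their centers.

Consider the compact semialgebraic set
$$\mathcal B=\{F:\ell(F)\le L_0,\ \varrho\le|\ell(F)-v|/(2d)\}.$$
For each positive value of $|\ell-v|$, select the points of $\mathcal B$ that minimize $N$ at that value. The selected points form a semialgebraic set. If $|\ell-v|$ is bounded away from zero on it, we are done.

Otherwise, curve selection gives an analytic curve $F(u)$ of such minimizers, along which $h(u):=\ell(F(u))-v$ vanishes at $u=0$ to a finite order $m\ge1$. We claim that $N(F(u))$ is not $O(u^m)$. By analyticity, the claim implies
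$$N\ge cu^{m-1}\ge c|h|^{1-1/m}.$$
Minimality extends this bound to all points of $\mathcal B$ with small positive $|\ell-v|$, which proves the lemma.

Suppose instead that $N=O(u^m)$. Take an analytic SVD $F=U\Sigma V^\top$. Let $m_i\in\{0,1,\dots,\infty\}$ be the order of vanishing of $\Sigma_{ii}$, and put $\tilde E=U^\top EV$. Both $\tilde E\Sigma$ and $\Sigma\tilde E$ are $O(u^m)$. So the limit
$$\Lambda:=\lim_{u\downarrow0}\tilde E\Sigma/h$$
exists. Its spectral radius is at most $1/(2d)$, by the definition of $\mathcal B$.

If $m_j>m_i$, then
$$\Lambda_{ij}=\lim\,(\Sigma_{ii}\tilde E_{ij}/h)(\Sigma_{jj}/\Sigma_{ii})=0 .$$
Thus $\Lambda$ is block triangular when indices are grouped by their order. A diagonal block of size $d'$ therefore has trace at most $d'/(2d)$ in absolute value. Also $\Lambda_{ii}=0$ whenever $m_i>m$.

Differentiating $h$ gives
$$h'=\langle EF^\top,U'U^\top\rangle+\langle F^\top E,VV'^\top\rangle+\sum_i\tilde E_{ii}\Sigma_{ii}' .$$
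The first two terms are $O(u^m)$. Multiply by $u/h$, let $u\downarrow0$, and sum block by block:
$$m=\sum_{i:\,m_i\le m}m_i\Lambda_{ii}\le m\cdot d\cdot\frac1{2d}=\frac m2 .$$
This contradiction proves the claim. ∎

### A.2 Proofs of Theorems 3.3 and 3.4

Call a matrix-valued map $G(W)$ **$\sigma$-regular** if, along GF for $\frac12\|G-A\|_{\rm F}^2$ started at $W=0$,
$$\|\nabla_W\langle U,G\rangle\|\ge\sigma\|U\|_{\rm F}\quad\text{for every matrix }U .$$
Each proof compares the network with a regular map and then applies Lemma A.7.

*Proof of Theorem 3.4.* Use the variables $\sqrt\kappa\,W$ and the time $\kappa t$. In these variables the dynamics are again GF. The array in (3) becomes $g_{kj}/\sqrt\kappa$, whose columns have squared norm at most $\Gamma$. The network is 1-regular by Lemma A.5, and has depth-independent derivative bounds by Lemma A.4(i). Apply Lemma A.7 with $G=F$. ∎

*Proof of Theorem 3.3(a).* Let $G$ be the network with $p_{0j}=1$ for all $j$. Its array is $\mathbf 1_{k=j}$ for $k\ge1$. Giving node $K$ its own color shows that it is split with $\kappa=1$. So $G$ is 1-regular.

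By Lemma A.4(ii), for $\alpha$ in any fixed ball, the columns of the actual array are within $C\sqrt\chi$ of those of $G$. By Lemma A.4(i), $F(\cdot,\alpha)$ is within $C\sqrt\chi$ of $G$ in $C^1$ on any fixed ball. Apply Lemma A.7. ∎

*Proof of Theorem 3.3(b).* Choose an integer $1\le m\le1/\varepsilon$, and put $K'=K-m$. Starting from $Y_0=Z_0=I$, define
$$Y_j=Z_{j-1}+W_jY_{j-1},\qquad Z_j=Z_{j-1}+\mathbf 1_{j\le K'}\,b_jW_jY_{j-1}. \tag{18}$$
Then $Y$ solves (3) with constant term $I$, diagonal entries $1$, and entries $b_k\mathbf 1_{k\le K'}$ for $0<k<j$.

Let $\alpha$ lie in a fixed ball. By (D1), (D2) and Lemma A.4(ii), the columns of this array are within $C\sqrt m\,\varepsilon$ of the actual ones. So $\|F-Y_K\|\le C\sqrt m\,\varepsilon$ on any fixed complex ball $\|W\|\le\rho$.

Next let $H_{K'}=I$ and $H_j=I+W_jH_{j-1}$ for $j>K'$. Put $G:=H_KZ_{K'}$. Then
$$Y_K-G=W_K\cdots W_{K'+1}(Y_{K'}-Z_{K'}).$$
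By the AM–GM inequality, this has norm at most $C(\rho/\sqrt m)^m$.

By Lemma A.4(i), the bounds on $G$ and its derivatives do not depend on $m$ or $K$. Choose $m$ large and then $\varepsilon$ small. Cauchy's estimates make $F(\cdot,\alpha)$ as close to $G$ in $C^1$ as required. By Lemma A.6, $G$ is $e^{-\chi}$-regular. Apply Lemma A.7 with $\sigma_0=e^{-\bar\chi}$. ∎

**Lemma A.4.** Columns of an array are taken over the indices $k\ge1$.

(i) Consider (3) for any array with $|g_{0j}|\le1$ and squared column norms at most $\Gamma$. On the complex ball $\|W\|\le\rho$, each $F_j$ and its first two derivatives are bounded in terms of $\Gamma,\rho,d$ only. Changing every column by at most $\eta\le1$ changes $F_j$ by at most $C\eta$ in $C^1$.

(ii) Let $g'$ be the array of the topology (2), and let $\xi:=e^{2\|\alpha\|/\tau}-1$. If $\xi\sqrt\chi\le\frac12$, then $\|g'_{\cdot j}-g_{\cdot j}\|\le2\xi\sqrt\chi\,(1+\sqrt\chi)$.

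*Proof.* (i) Cauchy–Schwarz gives
$$\|F_j\|^2\le2+2\Gamma\sum_{k\le j}\|W_k\|^2\|F_{k-1}\|^2 .$$
The discrete Grönwall inequality yields $\|F_j\|^2\le2e^{2\Gamma\|W\|^2}$. The difference of two solutions obeys the same recursion with a forcing term of size $C\eta$, so it is at most $C\eta$. Cauchy's estimates on complex lines in a ball of radius $\rho+1$ give the derivative bounds.

(ii) We have $|p_{il}(\alpha)-p_{il}|\le\xi_lp_{il}$, where $\xi_l=e^{2\|\alpha_{\cdot l}\|/\tau}-1$. By convexity, $\sum_l\xi_l^2\le\xi^2$. The resolvent identity gives
$$|g'_{kj}-g_{kj}|=\Big|\sum_{i<l}g_{ki}\,(p_{il}(\alpha)-p_{il})\,g'_{lj}\Big|\le\sum_{l>k}g_{kl}\,\xi_l\,g'_{lj}.$$
Taking norms over $k$,
$$\|g'_{\cdot j}-g_{\cdot j}\|\le\xi\sqrt\chi\,\|g'_{\cdot j}\|\le\xi\sqrt\chi\,\big(1+\sqrt\chi+\|g'_{\cdot j}-g_{\cdot j}\|\big).$$
Rearranging proves the claim. ∎

**Lemma A.5.** A network with a fixed split topology is $\sqrt\kappa$-regular for every $A$.

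*Proof.* Take an SVD $A-p_{0K}I=U\Sigma V^\top$. Let $O_j=V$ if node $j$ has the color of node $0$, and $O_j=U$ otherwise. The isometry $W_k\mapsto O_k^\top W_kO_{k-1}$ turns the problem into the same network without the shortcut $0{:}K$, and with target $\Sigma$.

From zero, the weights remain diagonal. Each coordinate follows $\dot w=(a-f(w))\nabla f(w)$, where $a\ge0$ and $f$ is a polynomial with nonnegative coefficients and $f(0)=0$. This is a forward time change of the ascent curve of $f$ from $0$, so $w\ge0$.

Consequently $F_{k-1}$ and $B_k$ are diagonal, with diagonal entries at least $g_{0,k-1}$ and $b_k$. Now apply (4) with an arbitrary matrix in place of $E$. ∎

**Lemma A.6.** Under (D3), the map $G=H_KZ_{K'}$ is $e^{-\chi}$-regular for symmetric $A$.

*Proof.* Diagonalize $A$. From zero, the weights remain diagonal. Each coordinate is GF for $\frac12(hz-a)^2$, where $h$ and $z$ are the scalar versions of $H_K$ and $Z_{K'}$. They depend on disjoint sets of weights. Since $\nabla_{W_K}\langle U,G\rangle=U(H_{K-1}Z_{K'})^\top$, it suffices to show that $h_{K-1}\ge1$ and $z\ge e^{-\chi}$.

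*The factor $h$.* Its weights move along the ascent curve of $h$ through $0$, at parameter $v(t)=\int_0^t(a-hz)z$. For $v\ge0$, all coordinates of that curve are nonnegative. Since $h-1=w_Kh_{K-1}$ is odd in $w_K$, replacing $v$ by $-v$ only flips the sign of $w_K$. Hence $h_{K-1}\ge1$ and $dh/dv=\|\nabla h\|^2\ge1$ on the whole curve. As $h=1$ at $v=0$,
$$u(t):=\int_0^t(a-hz)hz=\int_0^{v(t)}h\,dv\ge-\tfrac12 .$$

*The factor $z$.* While $z>0$, its weights move along the ascent curve of $\log z$ through $0$, at parameter $u(t)$. For $u\ge0$ we have $z\ge1$. It remains to treat $-\frac12\le u\le0$.

In the scalar version of (18), put $r_k=Y_k/Z_k$ and $y_k=w_kr_{k-1}$. Then
$$z=\prod_{k\le K'}(1+b_ky_k),\qquad r_k=\frac{1+y_k}{1+b_ky_k}.$$
On the box $\prod_k[-b_k,0]$, induction gives $0<r_k\le1$ and $1+b_ky_k\ge\max\{\frac34,1-b_k\}$. The total derivative $q_k$ of $\log z$ with respect to $y_k$ satisfies
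$$q_k=\frac1{1+b_ky_k}\Big(b_k+q_{k+1}w_{k+1}\frac{1-b_k}{1+b_ky_k}\Big),\qquad q_{K'+1}=0 .$$
Backward induction with (D3) gives $0<q_k\le\frac43b_k$. So on the box,
$$0<\partial\log z/\partial w_k=r_{k-1}q_k\le\tfrac43b_k .$$

As $u$ decreases from $0$ to $-\frac12$, the curve therefore stays in the box. Along it, $\log z\ge-\frac12\cdot\frac{16}9\chi\ge-\chi$. ∎

**Lemma A.7.** Let $G$ be $\sigma$-regular with $\sigma\ge\sigma_0>0$, and let $\|G(0)-A\|_{\rm F}\le\sigma_0\rho$. Suppose that on the ball $\|W\|\le\rho+1$:

- the first two derivatives of $G$ are bounded by $C_0$;
- $F(\cdot,\alpha)$ is within $\eta$ of $G$ in $C^1$ whenever $\|\alpha\|\le\rho':=(\rho+1)/(1-\lambda)$.

If $\|W(0)\|\le\eta$ and $\eta$ is small enough in terms of $\sigma_0,\rho,C_0,\lambda$, then $\mathcal L(t)\le\mathcal L(0)e^{-2(1-\lambda)^2\sigma^2t}$.

*Proof.* Wherever $\|\nabla\mathcal L\|\ge\sigma'\|E\|_{\rm F}$, GF satisfies
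$$\dot{\mathcal L}\le-2\sigma'^2\mathcal L,\qquad \|\dot\theta\|\le-\frac1{\sigma'}\frac d{dt}\|E\|_{\rm F}. \tag{19}$$
So the trajectory $W^0$ of $G$ stays in the ball of radius $\rho$. Its error is at most $\sigma_0\rho e^{-\sigma_0^2t}$.

Put $r=\min\{1,\lambda\sigma_0/(2C_0)\}$ and $\sigma'=(1-\lambda)\sigma$, and take $\eta\le\lambda\sigma_0/2$. Then (19) holds for the actual flow as long as $W$ is within $r$ of the reference trajectory and $\|\alpha\|\le\rho'$. The second condition cannot fail first, because (19) gives $\|\alpha\|\le\|E(0)\|_{\rm F}/\sigma'<\rho'$ for small $\eta$.

Choose $T$ with $\rho e^{-\sigma_0^2T}\le(1-\lambda)r/8$. The two vector fields for $W$ differ by $O(\eta)$, and the reference field is Lipschitz on the ball. Grönwall's inequality gives $\|W-W^0\|\le C\eta$ on $[0,T]$.

For small $\eta$, this distance is at most $r/4$, and $\|E(T)\|_{\rm F}\le\sigma'r/4$. By (19), the trajectory after time $T$ has length at most $r/4$. So the first condition never fails either. ∎

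### A.3 Proofs of the corollaries

The initializations of Section 4 satisfy $\|W(0)\|\le\delta/\sqrt K$ and $\|F(0)\|\le\prod_k(1+\|W_k(0)\|)\le e^\delta$. So $\mathcal L(0)$ is bounded uniformly in $K$. We use Lemma A.8 throughout.

*Proof of Corollary 4.1.* In (a), $\chi\le\sum_{k\ge1}(\nu_0+k)^{-2}\le1/\nu_0$, so Theorem 3.3(a) applies.

In (b), $g_{kj}=1/(k+1)$ for $k<j$. The topology is $\varepsilon$-diffuse for $K\ge2/\varepsilon$, and $e^{-2\chi}>0.275$. Apply Theorem 3.3(b) with $\lambda=0.04$.

In (c), $\chi\ge(1-e^{-\beta})^2(K-1)$, so Theorem 3.2(a) applies. ∎

*Proof of Corollary 4.2.* Part (b) follows from Theorems 3.3(a) and 3.2(a). Applied along a subsequence to a symmetric target with negative determinant, it also gives necessity in (a).

Conversely, suppose $\liminf R_K/\sqrt K>0$. Then $\chi$ is bounded, and for every $\varepsilon$ the windows are eventually $\varepsilon$-diffuse. Apply Theorem 3.3(b). ∎

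*Proof of Corollary 4.3.* Here $g_{kj}=u_{j-k}$, where $\sum_nu_nz^n=1/(1-\sum_l\pi_lz^l)$.

If $q=1$, the only pole of this rational function in the closed unit disc is a simple pole at $1$. So $u_n$ converges geometrically to a positive limit. For large $K$, it follows that
$$D_{kj}=u_{j-k}-u_ju_{K-k}/u_K$$
decays geometrically in $j-k$, uniformly in $K$. Since $s_j-s_k\le j-k$, the topology is $M$-mixing with $M$ independent of $K$, and $\chi=\Theta(K)$. Theorem 3.2 gives (a).

If $q\ge2$, then $u_n=0$ unless $q$ divides $n$, and $u_{qn}$ has a positive limit. Therefore $\kappa=\sum_ku_{k-1}^2u_{K-k}^2$ vanishes unless $K\equiv1\pmod q$. By (3) this gives $\nabla_W\mathcal L=0$ at $W=0$ for every weighting of these shortcuts, which proves (c).

If $K\equiv1\pmod q$, then $cK\le\kappa\le K$ and $1+\chi\le K$. Coloring nodes by whether they are multiples of $q$ shows that the topology is split. Theorem 3.4 gives (b). ∎

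**Lemma A.8.**

(i) The dense topology is 4-mixing, and $g_{kj}=\nu_k/\sum_{l\le k}\nu_l$ for $k<j$.

(ii) The window of range $R$ is mixing with an absolute constant, and $1/R\le g_{kj}\le e/R$ for $0<k<j$. It is $\varepsilon$-diffuse once $R$ and $K$ are large in terms of $\varepsilon$.

(iii) Let $P$ be normalized, with shortcuts of length at most $R$ and all $p_{j-1,j}\ge\beta>0$. Then $P$ is mixing with a constant depending only on $R,\beta$, and $1+\chi\ge K/R^2$.

*Proof.* (i) The first node of $\{0,\dots,k\}$ that the walk visits is distributed in proportion to $\nu$. This gives the formula, and hence $D_{kj}=0$ for $k<j$.

For (M3), put $T_i=\sum_{l\le i}\nu_l$. Then
$$s_j-s_i\le1+\sum_{i<l<j}b_l\le1+\log(T_{j-1}/T_i).$$
Therefore $\sum_ip_{ij}e^{(s_j-s_i)/2}\le\sqrt e\sum_{i<j}\nu_i/\sqrt{T_iT_{j-1}}\le2\sqrt e<4$.

(ii) For $k\ge1$ we have $g_{kj}=u_{j-k}$, with $u_n=R^{-1}(1+1/R)^{n-1}$ for $1\le n\le R$. Each later $u_n$ is the average of its $R$ predecessors. So $u_n\in[1/R,e/R]$ for all $n\ge1$.

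Split $u_1,u_2,\dots$ into consecutive groups of $R$ terms. Each term after the first group is a convex combination of the preceding group. In that combination, the $i$-th entry has weight at least $1/R$ for the first $i$ terms, and hence at least $i/R^2$ for all terms. These common weights sum to more than $\frac12$. So the ranges of successive groups are nested, and their lengths at least halve.

For $0<k<j$, this gives
$$|D_{kj}|\le\frac eR\,2^{-\lfloor(j-k-1)/R\rfloor}.$$
Also $s_j-s_i\le1+e^2(j-i)/R^2$ for all $i<j$. For $M\ge11$, the terms $k<j$ of (M2) therefore sum to at most $C/R$. Each jump changes $s$ by at most $1+e^2$. This proves mixing and (D1). Conditions (D2) and (D3) follow from $b_k\in[1/R,e/R]$.

(iii) Fix $k$. For $j>k$ we have $g_{kj}=\sum_ip_{ij}g_{ki}$. Group the nodes $j$ into consecutive sets of $R$, with one set ending at $k$. Every later value gives weight at least $\beta^R$ to the last node of the preceding set. As in (ii),
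$$|D_{kj}|\le(1-\beta^R)^{(j-k)/R}\qquad\text{for }j>k .$$
Together with $s_j-s_i\le j-i$, this gives mixing.

Finally, the walk from $K$ visits at least $K/R$ positive nodes, so $\sum_{k\ge1}b_k\ge K/R$. Cauchy–Schwarz gives $1+\chi\ge s_K\ge K/R^2$. ∎
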